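# A Proof by Signs of the Da Cunha–Polak Necessary Conditions for Vector-Valued Criteria

Claude

*Autonomous unpublished manuscript*

## Introduction

Following Pareto [1], a feasible point is called noninferior if no other feasible point improves one criterion without worsening another. In 1967 Da Cunha and Polak [2, Theorem 7], extending work of Canon, Cullum and Polak [3], proved a multiplier rule for such points in finite dimensions. Their rule allows smooth equality constraints together with a constraint set that is known only through an approximating convex cone. The present paper gives a short proof of this theorem in its full generality.

The difficulty lies in satisfying the $m$ equality constraints exactly. The proof in [2] builds a simplex in the range of the linearized constraints and corrects preimages of its vertices so that they become descent directions. It then inverts the linearization on the simplex, estimates the remainder on an inscribed ball, and applies Brouwer's theorem. Related rules have since been derived from an implicit function theorem (see Halkin [4], Blot [5]) and from a directional open mapping theorem (see Motta and Rampazzo [6], who follow Sussmann). Both of these tools rest on Brouwer's theorem.

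The most direct argument of this kind known to us is Michel's [7], for a scalar criterion on an open set (see Yilmaz [8]). It solves $2m$ linearized systems, constructs a self-map of the convex hull of the solutions, and uses a fixed point theorem and the supporting hyperplane theorem. Those solutions need not be linearly independent, as the definition in [2] requires. There are also short penalty proofs (see McShane [9], Brinkhuis and Protasov [10], Bertsekas and Ozdaglar [11]), but they concern different statements, in which the set constraint is absent or enters through the normal cone of a closed set.

We write the $m$ equations as $m+1$ inequalities and omit one at a time. Each omission yields either the desired multipliers or a direction with prescribed signs. If we obtain $m+1$ directions, their signs force them to be independent and produce a Sperner labeling of the simplex they span. No inverse or self-map is constructed, and the only estimate is that strict inequalities survive a small perturbation.

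The ingredients are classical. Replacing $m$ equations by $m+1$ inequalities is a familiar device of linear programming. The alternative is Gordan's [12], in a form covered by Fan, Glicksberg and Hoffman [13]. Splitting a linear relation by signs is Radon's argument [14]. The labeling is modeled on the one by which Knaster, Kuratowski and Mazurkiewicz [15] deduced Brouwer's theorem from Sperner's lemma [16]. Our contribution is their combination into a proof of the multiplier rule, which we have not seen elsewhere.

## I. Necessary Conditions for the Canonical Problem

We write $E^n$ for Euclidean $n$-space and use superscripts for components. Both $\leq$ and $<$ between vectors are meant in every component. A convex cone is a set closed under addition and under multiplication by positive scalars; it need not contain the origin.

The data are a set $\Omega\subset E^n$ and continuously differentiable maps $f:E^n\to E^p$ and $r:E^n\to E^m$, with $p\geq1$.

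**1. Definition.** A point $x$ is *feasible* if $x\in\Omega$ and $r(x)=0$.

**2. Canonical Problem.** Find a feasible $\hat x$ such that no feasible $x$ satisfies both $f(x)\leq f(\hat x)$ and $f(x)\neq f(\hat x)$.

**3. Definition** [2]. A convex cone $C\subset E^n$ is a *conical approximation* to $\Omega$ at $\hat x$ if the following holds whenever $S$ is the convex hull of finitely many linearly independent vectors of $C$. For some $\epsilon_0>0$ there is a continuous map $\zeta$, defined on the sets $\epsilon S$ with $0<\epsilon\leq\epsilon_0$, such that

$$\hat x+\zeta(y)\in\Omega,\qquad \zeta(y)=y+o(\|y\|)\quad\text{as } y\to0. \tag{4}$$

We use two classical facts. Each is proved in one paragraph in the Appendix, the first by taking a nearest point and the second by a parity count.

**5. Lemma (Gordan).** *Let $C\subset E^n$ be a convex cone and let $L:E^n\to E^k$ be linear, $k\geq1$. If no $x\in C$ satisfies $Lx<0$, then there is a nonzero $\lambda\geq0$ such that $\langle\lambda,Lx\rangle\geq0$ for all $x$ in the closure $\overline C$.*

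**6. Lemma (Sperner).** *Let $S$ be an $m$-simplex with vertices $x_0,\dots,x_m$, and let $S_i$ be the face opposite $x_i$. Give each point of $S$ one of the labels $0,\dots,m$, so that the label $i$ does not occur on $S_i$. Then some point of $S$ has points of every label in each of its neighborhoods.*

**7. Theorem (Da Cunha and Polak).** *If $\hat x$ solves the canonical problem and $C$ is a conical approximation to $\Omega$ at $\hat x$, then there are $\mu\in E^p$ and $\eta\in E^m$ with*

$$\mu\leq0, \tag{8}$$

$$(\mu,\eta)\neq0, \tag{9}$$

$$\langle\mu,f'(\hat x)x\rangle+\langle\eta,r'(\hat x)x\rangle\leq0\qquad\text{for all }x\in\overline C. \tag{10}$$

**Proof.** Put $r^0=-(r^1+\dots+r^m)$, and let $F,R^0,\dots,R^m$ be the derivatives of $f,r^0,\dots,r^m$ at $\hat x$. Then

$$\sum_{i=0}^m r^i=0,\qquad \sum_{i=0}^m R^i=0. \tag{11}$$

For each $j=0,\dots,m$, consider the system

$$x\in C,\qquad Fx<0,\qquad R^ix<0\quad\text{for all } i\in\{0,\dots,m\}\setminus\{j\}. \tag{12}$$

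Suppose that for some $j$ it has no solution. Lemma (5) gives $\alpha\geq0$ in $E^p$ and $\beta^0,\dots,\beta^m\geq0$, with $\beta^j=0$ and $(\alpha,\beta)\ne0$, such that

$$\langle\alpha,Fx\rangle+\sum_{i=0}^m\beta^iR^ix\geq0\qquad\text{for all }x\in\overline C.$$

By (11), $\mu=-\alpha$ and $\eta^i=\beta^0-\beta^i$ satisfy (8) and (10). If $\eta=0$, then every $\beta^i$ equals $\beta^j=0$, so $\alpha\neq0$. Thus (9) holds as well.

It remains to exclude the case in which (12) has a solution $x_j$ for every $j$. In that case, if $u=\sum a_jx_j$ with coefficients $a_j\geq0$ not all zero, then

$$Fu<0,\qquad\text{and}\qquad R^iu<0\ \text{ whenever } a_i=0. \tag{13}$$

*The $x_j$ are linearly independent.* Otherwise, splitting a linear relation by signs gives $u=\sum a_jx_j=\sum b_jx_j$, where $a,b\geq0$ have disjoint supports and, say, $a\neq0$. Since $Fu<0$, also $b\neq0$. For each $i$ either $a_i=0$ or $b_i=0$, so (13) gives $R^iu<0$ for all $i$. This contradicts (11).

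*The signs persist in $\Omega$.* Definition (3) therefore applies to the simplex $S=\operatorname{co}\{x_0,\dots,x_m\}$. For small $\epsilon>0$, the map $\varphi_\epsilon(u)=\hat x+\zeta(\epsilon u)$ is continuous from $S$ into $\Omega$. By (4) and differentiability at $\hat x$,

$$\frac{f(\varphi_\epsilon(u))-f(\hat x)}{\epsilon}\to Fu,\qquad \frac{r^i(\varphi_\epsilon(u))}{\epsilon}\to R^iu \tag{14}$$

uniformly on $S$ as $\epsilon\to0$. By (13), these limits are negative on the compact sets $S$ and $S_i$, respectively, where $S_i$ is the face opposite $x_i$. Hence we can fix $\epsilon$ so that

$$f\circ\varphi_\epsilon<f(\hat x)\ \text{ on } S,\qquad r^i\circ\varphi_\epsilon<0\ \text{ on } S_i\quad(i=0,\dots,m). \tag{15}$$

*The signs give a feasible point.* Label each $u\in S$ by the least $i$ for which $r^i(\varphi_\epsilon(u))\geq0$. Such an $i$ exists by (11), and by (15) the label $i$ does not occur on $S_i$. Let $u^*$ be the point given by Lemma (6), and let $x^*=\varphi_\epsilon(u^*)\in\Omega$. By continuity, $r^i(x^*)\geq0$ for every $i$. These numbers sum to zero, so they all vanish. Thus $x^*$ is feasible and $f(x^*)<f(\hat x)$, which is impossible because $\hat x$ solves the canonical problem. Q.E.D.

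## II. Scope of the Argument

The proof uses less than Theorem (7) assumes. The next statement includes the form of the rule that is applied to optimal control in [2, Theorem 81]. For scalar criteria on open sets, the weaker smoothness assumptions are known from [4, 5].

**16. Theorem.** *Let $\hat x$ be feasible and let $C$ be a conical approximation to $\Omega$ at $\hat x$. Instead of continuous differentiability, assume that $f$ and $r$ are Fréchet differentiable at $\hat x$ and that $r$ is continuous near $\hat x$. If some neighborhood of $\hat x$ contains no feasible $x$ with $f(x)<f(\hat x)$, then there are $\mu$ and $\eta$ satisfying (8)–(10).*

**Proof.** The limits (14) require differentiability only at $\hat x$. Since $\varphi_\epsilon\to\hat x$ uniformly, we may choose $\epsilon$ in (15) so that $\varphi_\epsilon(S)$ lies in the given neighborhood and $r$ is continuous on $\varphi_\epsilon(S)$. The rest of the proof is unchanged. Q.E.D.

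One may ask whether the topological step, Lemma (6), could be avoided as well. The following remark shows that any proof of Theorem (7) also proves the no-retraction theorem, a standard equivalent of Brouwer's theorem.

**17. Remark.** *Theorem (7), even for $p=1$, linear $f$ and $r$, and closed $\Omega$, implies that there is no continuous retraction of the closed unit ball of $E^m$, $m\geq1$, onto its boundary.*

**Proof.** Suppose that $\sigma$ is such a retraction, and extend it by the identity outside the ball. Then $\|\sigma(z)\|\geq1$ and $\|\sigma(z)-z\|\leq2$ for all $z$. For $(t,z)\in E^1\times E^m$ put

$$f(t,z)=-t,\qquad r(t,z)=z,\qquad \Omega=\{(t,z):\|z\|\geq t^2\}.$$

The origin is the only feasible point, so it solves the canonical problem. The map $\zeta(t,z)=(t,\,t^2\sigma(z/t^2))$ sends $C=\{(t,z):t>0\}$ continuously into $\Omega$ and moves each point by at most $2t^2$. Hence $C$ is a conical approximation at the origin. Condition (10) now reads $-\mu t+\langle\eta,z\rangle\leq0$ for all $t\geq0$ and all $z$. This forces $\eta=0$ and $\mu\geq0$, contrary to (8) and (9). Q.E.D.

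## III. Application to Nonlinear Programming

The Fritz John conditions of [2, Theorem 69] follow from Theorem (16) by the usual device of treating active constraints as additional criteria (compare [8]). The appeal to Farkas' lemma and the division into cases made in [2] are then unnecessary.

**18. Corollary.** *Let $f$, $r$ and $q:E^n\to E^s$ be continuously differentiable, and let $\hat x$ solve the canonical problem with $\Omega=\{x:q(x)\leq0\}$. Then there are $\mu\leq0$ in $E^p$, $\eta$ in $E^m$ and $\rho\leq0$ in $E^s$, not all zero, such that*

$$\mu^{T}f'(\hat x)+\eta^{T}r'(\hat x)+\rho^{T}q'(\hat x)=0,\qquad \langle\rho,q(\hat x)\rangle=0. \tag{19}$$

**Proof.** Form $\tilde f$ by appending to $f$ those $q^i$ that vanish at $\hat x$. The other $q^i$ are negative near $\hat x$, so no nearby point satisfies both $r(x)=0$ and $\tilde f(x)<\tilde f(\hat x)$. Apply Theorem (16) to $\tilde f$, with $E^n$ as both the constraint set and the cone. The linear function in (10) is nonpositive on $E^n$ and hence zero. Take for $\rho^i$ the multiplier of $q^i$ if $q^i(\hat x)=0$, and zero otherwise. Q.E.D.

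## Conclusion

We have reduced the Da Cunha–Polak theorem to $m+1$ systems of strict linear inequalities. If one of them is inconsistent, it supplies the multipliers. If all are consistent, the single sign pattern (13) gives both the linear independence required by the conical approximation and the boundary condition of Sperner's lemma.

This removes the inverse maps, self-maps and accompanying remainder bounds of the fixed point proofs. Because the inequalities are strict, a nearest point replaces the supporting hyperplane theorem. The topological content remains, as Remark (17) shows it must, but the parity count that ordinarily serves to prove Brouwer's theorem is now applied directly to the constraint functions.

## Appendix

Both proofs are standard and are included to make the argument self-contained.

**A1. Proof of Lemma (5).** We may assume that $C$ is nonempty, so that $0\in\overline C$. Let $Q$ be the closure of $\{Lx+v:x\in C,\ v\geq0\}$. It is a closed convex cone containing $L(\overline C)$ and the nonnegative orthant. It does not contain $w=(-1,\dots,-1)$, since otherwise some $Lx+v$, and hence $Lx$, would be negative. Let $y_0$ be the point of $Q$ nearest to $w$, and put $\lambda=y_0-w\neq0$. For $y\in Q$ and $t>0$ we have $y_0+ty\in Q$, so $\|\lambda+ty\|^2\geq\|\lambda\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle\lambda,y\rangle\geq0$. Taking for $y$ the coordinate vectors shows that $\lambda\geq0$, and taking $y=Lx$ gives the asserted inequality. Q.E.D.

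**A2. Proof of Lemma (6).** In a triangulation of $S$, call an $m$-simplex *complete* if its vertices carry all $m+1$ labels. We show by induction on $m$ that the number of complete simplices is odd. This is clear for $m=0$. For $m\geq1$, call an $(m-1)$-simplex of the triangulation a *door* if its vertices carry the labels $0,\dots,m-1$. A complete simplex has exactly one door, and any other $m$-simplex has none or two. A door belongs to one $m$-simplex if it lies in the boundary of $S$, and to two otherwise. By the labeling condition, a boundary door must lie in $S_m$. Hence the number of complete simplices has the same parity as the number of doors in $S_m$, which is odd by the induction hypothesis applied to $S_m$. Now take triangulations with mesh tending to zero, such as the iterated barycentric subdivisions, and choose a point in a complete simplex of each. Since $S$ is compact, this sequence has a cluster point, and every neighborhood of that point contains all the labels. Q.E.D.
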